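# The Limit of Ordering-Robustness in the φ-PCA Framework: A Sharp Outlier Threshold in the Gaussian Spiked Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The φ-PCA framework splits $n$ observations into $m$ blocks and combines the block covariance matrices through a generalized mean. We determine how many outliers the best choice of $(m,\phi)$ can withstand. The setting is a Gaussian model with one spike of fixed size $1+\theta$, in dimension $p\to\infty$ with $n=o(p^2)$. The threshold is $1+\theta n/p$. Identical large outliers, spread over the blocks and exceeding this number by any fixed factor, make the estimated eigenvector asymptotically orthogonal to the signal. This holds for every $m$ and every non-random, continuous, strictly monotone $\phi$, even when both are tuned to the model. Below the threshold, and when the spike is detectable, harmonic mean PCA with $m=\lfloor\sqrt n\rfloor$ and a fixed ridge is as accurate under non-adaptive outliers orthogonal to the signal as standard PCA is on clean data. A population-level result, valid for every $p\ge4$ and every block size, shows that no bounded $\phi$ tolerates a contamination proportion of $\max(\theta,2)/(p-3)$.

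**Key words:** aggregation; breakdown point; harmonic mean; lower bound; ordering-robustness; spiked model.

## 1 Introduction

Principal component analysis (PCA) can fail even when the signal direction is well estimated, because outliers may create another direction that is ranked ahead of it. Resistance to this failure is called ordering-robustness. Hung and Huang (2025) obtained it by splitting the sample in two and multiplying the square roots of the two covariance matrices. Hung, Jou, Huang and Eguchi (2025), referred to below as HJHE, extended the idea to φ-PCA, which uses $m$ blocks and an aggregation function $\phi$.

HJHE found that the robustness gain is proportional to $m-1$, and that harmonic mean PCA (HM-PCA) gains more than the geometric and arithmetic versions against distant outliers orthogonal to the signal. They recommend HM-PCA with $m=\lfloor\sqrt n\rfloor$. Their analysis keeps $p$ fixed and puts all contamination in one block, and they leave the high-dimensional theory open. It is therefore unknown how many outliers the method survives, and whether more blocks or another $\phi$ would do better.

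Existing high-dimensional results concern particular means. Hung, Yeh and Huang (2025) study product aggregation of two blocks, with each outlying direction confined to one block. Lodhia, Levin and Levina (2022) find the eigenvector phase transition of the harmonic mean of two invertible Wishart matrices, without contamination. In robust statistics, breakdown points of order $1/p$ are familiar from M-estimators of scatter (Maronna, 1976), and Xu, Caramanis and Mannor (2013) show that other PCA algorithms tolerate a constant fraction of outliers when the signal is strong. Han, Kim and Jung (2025) give lower bounds on the breakdown point of winsorized PCA. None of these results limits what the φ-PCA family can achieve.

We find that limit in the single-spike working model of HJHE, with Gaussian data and spike size $1+\theta$. The contributions are the following.

1. For $p\to\infty$ and $n=o(p^2)$, every φ-PCA method with non-random $\phi$ fails once the number of blocks containing a common large outlier exceeds $(p+\theta n)/(p+\theta n/m)$ by a fixed factor. Hence no choice of $(m,\phi)$ gets past $1+\theta n/p$ outliers.
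2. HM-PCA with $n/m=o(p)$ attains this ceiling with no loss of accuracy, for a detectable spike and non-adaptive outliers orthogonal to the signal. It also attains the bound for a given $m$ when $m\to\infty$ and $n/(mp)$ has a limit in $(0,1)$.
3. For any $p\ge4$, any block size and any bounded $\phi$, a contamination proportion of $\max(\theta,2)/(p-3)$ reverses the population-level ordering. The constant is sharp as $p\to\infty$ when $\theta\ge2$.

Section 2 describes the model and Section 3 states the results. Section 4 interprets the threshold, and Section 5 concludes. The proofs are in the Appendix.

## 2 The φ-PCA Framework under Contamination

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, where
$$\Sigma=a\xi\xi^\top+(I-\xi\xi^\top),\qquad |\xi|=1,\qquad \theta=a-1>0 .$$
The signal strength $\theta$ is fixed and the mean is known. The sample is partitioned, independently of its values, into $m$ blocks of size $b=n/m$. Let $\widehat S_k$ be the average of $X_iX_i^\top$ over block $k$. The φ-PCA estimator $\widehat\xi$ is a leading unit eigenvector of
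$$\widehat\Sigma^{(m)}_\phi=\phi^{-1}\Big(\frac1m\sum_{k=1}^m\phi(\widehat S_k)\Big).$$

We call $\phi:[0,\infty)\to\mathbb R$ *admissible* if it is non-random, continuous and strictly monotone. It may depend on $(n,p,m,\theta)$ in any way. Since $\phi$ and $-\phi$ give the same estimator, we take $\phi$ increasing. HM-PCA with ridge $\epsilon>0$ corresponds to $\phi(s)=s/(s+\epsilon)$.

Now replace $j$ observations by outliers, at positions that do not depend on the sample values. Let $J$ be the number of blocks that receive an outlier. For the lower bounds, every outlier equals $t\nu$ for one unit vector $\nu\perp\xi$, and performance is measured by
$$\mathcal A=\limsup_{t\to\infty}\,(\widehat\xi^\top\xi)^2 .$$
The two critical numbers are
$$j_*=1+\frac{\theta n}{p},\qquad J_m=\frac{p+\theta n}{p+\theta b}=1+(m-1)\kappa,\qquad\text{where }\ \kappa=\frac{\theta b}{p+\theta b}.$$
Note that $\max(1,m\kappa)\le J_m<j_*$.

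## 3 The Limit of Ordering-Robustness

### 3.1 A lower bound for all choices of $(m,\phi)$

**Theorem 1 (Flip condition for the whole family).** *Let $p\to\infty$, $n=o(p^2)$ and $j=O(j_*)$, and fix $\delta>0$. Take any sequence of partition sizes $m$ and admissible functions $\phi$. If $J=m$ or $J\ge(1+\delta)J_m$, then $\mathcal A\to0$ in probability.*

No regularity is required uniformly along the sequence of functions $\phi$. The theorem covers, for example, ridged power means with exponents tending to $-\infty$, clipped means, and approximations of a step placed anywhere in the spectrum.

**Corollary 2 (A ceiling on the number of outliers).** *Let $p\to\infty$, $n=o(p^2)$ and $(1+\delta)j_*\le j=O(j_*)$. For every sequence $(m,\phi)$ with $\phi$ admissible, $\mathcal A\to0$ in probability in each of the following cases.*

*(a) The outliers are spread over $\min(j,m)$ blocks.*

*(b) The partition is drawn uniformly at random after contamination, $m\to\infty$ and $b=O(p)$.*

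Case (b) includes $m\asymp\sqrt n$. For that choice, hiding the partition from the adversary does not help.

### 3.2 The optimality of HM-PCA

**Theorem 3 (HM-PCA attains the bounds).** *Let $p\to\infty$ and $n=o(p^2)$, fix $\delta\in(0,1)$, and let $\widehat\xi$ be the HM-PCA estimator with a non-random ridge $\epsilon>0$.*

*(a) Suppose that $b=o(p)$, $\epsilon=o(p/b)$ and $p/n\to\gamma\in[0,\theta^2)$. Let the outliers be any $j\le(1-\delta)j_*$ non-random vectors in $\xi^\perp$. Then, in probability,*
$$(\widehat\xi^\top\xi)^2\to\frac{\theta^2-\gamma}{\theta^2+\theta\gamma}.$$

*(b) Suppose that $b/p\to\rho\in(0,1)$, $m\to\infty$, $\epsilon\to0$ and $j=O(m)$. Let the outliers take arbitrary values, possibly depending on the data. If $J\le(1-\delta)J_m$, then $(\widehat\xi^\top\xi)^2\ge\delta-o_P(1)$.*

The limit in (a) is that of standard PCA on clean data, and $\gamma<\theta^2$ is the usual condition for it to be positive. The proof of (a) allows block sizes that differ by one, so it applies to $m=\lfloor\sqrt n\rfloor$. We summarize the two results.

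> **Optimal ordering-robustness among all φ-PCA methods**
>
> Assume $p\to\infty$, $n=o(p^2)$ and $p/n\to\gamma<\theta^2$, with non-adaptive outliers in $\xi^\perp$.
>
> (A) With at most $(1-\delta)j_*$ outliers, HM-PCA with $m=\lfloor\sqrt n\rfloor$ and a fixed ridge has the limiting accuracy of standard PCA on clean data.
>
> (B) With $\lceil(1+\delta)j_*\rceil$ suitably placed outliers, every admissible φ-PCA method has limiting accuracy zero.

When $\gamma>0$ and $\theta/\gamma$ is not an integer, this determines the exact number of outliers. Take $a=5$ and $p/n\to2.5$, the larger aspect ratio in the simulations of HJHE. Then $j_*\to2.6$. Two outliers in $\xi^\perp$ cost HM-PCA nothing in the limit, while three can defeat the entire family.

**Remark 1.** The ridge must not scale with the outliers. HJHE suggest the data-dependent value $\epsilon=10^{-8}\,\mathrm{tr}(\widehat S)/p$, where $\widehat S$ is the full-sample covariance matrix. With one outlier $t\nu$ and $t\to\infty$, the matrix $\widehat S_k/\epsilon$ tends to zero in clean blocks and to a positive multiple of $\nu\nu^\top$ in the contaminated block. Hence $\widehat\xi\to\pm\nu$. A fixed ridge avoids this.

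### 3.3 A bound in fixed dimension

The ceiling $\theta/p$ on the proportion of outliers also has a non-asymptotic form. Let the observations be independent draws from $(1-\pi)N(0,\Sigma)+\pi\Gamma$, so that outliers fall into blocks at random. The population-level target of φ-PCA with block size $b$ is
$$\Sigma_{\phi,b}=\phi^{-1}\{\mathbb E\,\phi(\widehat S_1)\}.$$
For bounded $\phi$, this is the almost sure limit of $\widehat\Sigma_\phi^{(m)}$ as $m\to\infty$.

**Theorem 4 (Population-level breakdown).** *Let $p\ge4$.*

*(a) Suppose that $\max(\theta,2)/(p-3)\le\pi<1$. Take any $b\ge1$ and any bounded admissible $\phi$. If $\Gamma$ is the point mass at $t\nu$ and $t$ is large enough, every leading eigenvector of $\Sigma_{\phi,b}$ is orthogonal to $\xi$.*

*(b) Suppose that $\pi<\theta/(p+4a)$. For HM-PCA with $b=1$ and a sufficiently small ridge, and for every $\Gamma$, no leading eigenvector of $\Sigma_{\phi,b}$ is orthogonal to $\xi$.*

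As the ridge vanishes, the method in (b) becomes spherical PCA (Locantore et al., 1999). The proof of (b) is the standard eigengap argument, of the kind used by Han, Kim and Jung (2025). For fixed $a\ge3$, part (a) shows that no block size and no bounded $\phi$ improves on the breakdown point of spherical PCA by more than a factor $1+O(1/p)$.

## 4 Insights into the Threshold

This section is interpretive and is not used in the proofs.

### 4.1 Effect of φ-aggregation

Normalize a bounded $\phi$ so that $\phi(0)=0$ and $\phi(\infty)=1$, and suppose that $b\ll p$. A large outlier adds about $\nu\nu^\top$ to $\sum_k\phi(\widehat S_k)$. A clean observation also contributes at most one unit of trace, but it spreads this unit over $p$ directions and favors $\xi$ by only $\theta/p$. This explains the term $\theta n/p$.

The additional $1$ is a high-dimensional effect. Sampling noise inflates a covariance spike more than it inflates a fixed additive one, and the two tie when the additive spike has size $\theta+p/n$.

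This picture says nothing when $b\gtrsim p$. There a steep $\phi$ can concentrate on a few extreme eigenvalues of each block. The proof of Theorem 1 handles this case by choosing a scale adapted to $\phi$ and comparing entries of one resolvent in the directions $\xi$ and $\nu$. It never needs a limiting spectral distribution.

### 4.2 Effect of the partition size

If each clean $\widehat S_k$ is replaced by $\Sigma$, as in the working-model calculation of HJHE, the harmonic mean survives about $m\theta/(1+\theta)$ contaminated blocks. That count grows linearly in $m$. The bound $J_m$ is essentially the same expression with $\theta$ replaced by $\theta b/p$, and it increases with $m$ only up to $j_*$.

For $m=\sqrt n$ and $n\asymp p$, the first calculation suggests a tolerance of order $\sqrt n$, whereas the true tolerance is bounded. This does not conflict with the simulations of HJHE, whose outliers point in independent directions and so do not reinforce one another across blocks.

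## 5 Conclusions

In the Gaussian single-spike model with $p\to\infty$, $n=o(p^2)$ and a detectable spike, the best ordering-robustness available in the φ-PCA family is $1+\theta n/p$ outliers. The method recommended by HJHE attains it once the ridge is fixed. Thus it is optimal over all partition sizes and all admissible aggregation functions, and greater worst-case robustness requires a method outside the family.

Several cases are not settled here. We treat one spike with white Gaussian noise and known mean. When $n\gtrsim p^2$ we have only the population-level Theorem 4, whose constant is shown to be sharp only for $a\ge3$. We also do not claim that $J_m$ is attained when $b\ge p$ or when $m$ is bounded.

## References

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis*, 97, 1382–1408.

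Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 494–521.

Bożejko, M., Leinert, M. and Speicher, R. (1996). Convolution and limit theorems for conditionally free random variables. *Pacific Journal of Mathematics*, 175, 357–388.

Cébron, G. and Gilliers, N. (2022). Asymptotic cyclic-conditional freeness of random matrices. arXiv:2207.06249.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Han, S., Kim, K. and Jung, S. (2025). Subspace recovery in winsorized PCA: Insights into accuracy and robustness. arXiv:2502.16391.

Hung, H. and Huang, S. Y. (2025). On the efficiency-loss free ordering-robustness of product-PCA. arXiv preprint.

Hung, H., Jou, Z. Y., Huang, S. Y. and Eguchi, S. (2025). The φ-PCA framework: A unified and efficiency-preserving approach with robust variants. arXiv:2510.13159.

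Hung, H., Yeh, C. C. and Huang, S. Y. (2025). On the asymptotic properties of product-PCA under the high-dimensional setting. arXiv:2407.19725.

Li, M., Li, Z. and Yao, J. (2026). Mean-shift PCA by knockoff mean. arXiv:2605.25460.

Locantore, N., Marron, J. S., Simpson, D. G., Tripoli, N., Zhang, J. T. and Cohen, K. L. (1999). Robust principal component analysis for functional data. *Test*, 8, 1–73.

Lodhia, A., Levin, K. and Levina, E. (2022). Matrix means and a novel high-dimensional shrinkage phenomenon. *Bernoulli*, 28. arXiv:1910.07434.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4, 51–67.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Pastur, L. and Vasilchuk, V. (2000). On the law of addition of random matrices. *Communications in Mathematical Physics*, 214, 249–286.

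Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17, 1617–1642.

Xu, H., Caramanis, C. and Mannor, S. (2013). Outlier-robust PCA: The high-dimensional case. *IEEE Transactions on Information Theory*, 59, 546–572.

## Appendix

Write $\tau=p^{-1}\mathrm{tr}$ and $B_{xx}=x^\top Bx$. For a symmetric matrix, $|B|=(B^2)^{1/2}$. We use two standard facts.

- **(G)** Except with probability $2e^{-u^2/2}$, the singular values of a $q\times r$ standard Gaussian matrix with $r\le q$ lie within $\sqrt r+u$ of $\sqrt q$ (Davidson and Szarek, 2001).
- **(H)** Haar measure on any product of groups $SO(q_k)$ with $q_k\ge p-2$ satisfies a logarithmic Sobolev inequality with constant $C/p$, for the $\ell^2$ sum of the Hilbert–Schmidt metrics (Meckes, 2019, Chapter 5). Hence $\mathrm{Var}\,F\le Cp^{-1}\mathbb E|\nabla F|^2$, and $\Pr(|F-\mathbb EF|>u)\le2e^{-cpu^2}$ when $F$ is 1-Lipschitz.

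### A.1 The limit of large outliers

As $t\to\infty$, a contaminated block has one diverging eigenvalue, whose eigenvector tends to $\pm\nu$. The rest of its spectral decomposition converges to that of its clean part compressed to $\nu^\perp$. If $\phi$ is unbounded, a rescaling of $\sum_k\phi(\widehat S_k)$ tends to $\nu\nu^\top$, and $\mathcal A=0$.

For bounded $\phi$, let $\psi(w)$ be any positive multiple of $\phi(\infty)-\phi(w/b)$. It is positive, continuous and decreasing to zero. Then $\psi(b\widehat S_k)\to\Psi_k=\psi(W_k)$, where the $W_k$ are independent and have the following form.

- In a clean block, $W_k$ is Wishart on $\mathbb R^p$ with $b$ degrees of freedom.
- In a block with $j_k\ge1$ outliers, $W_k$ is Wishart on $\nu^\perp$ with $b-j_k$ degrees of freedom. We assign $\nu$ the eigenvalue $\infty$, so that $\Psi_k\nu=0$.

If $P$ projects onto the lowest eigenspace of $\sum_k\Psi_k$, then $\mathcal A\le|P\xi|^2$. When $J=m$, this eigenspace is spanned by $\nu$, and $\mathcal A=0$.

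### A.2 The spectral weight of the signal in one block

**Lemma 5.** *Let $W$ be Wishart in dimension $q\le p$, with $\ell\le b$ degrees of freedom and covariance $I+\theta\xi\xi^\top$. For $s\ge0$, let $N$ be the number of eigenvalues in $[0,s]$, and put $M=N/p$ and $Y=\xi^\top\mathbf 1\{W\le s\}\xi$. Then, with $C$ depending only on $\theta$:*

*(i) $q\,\mathbb EY\le\mathbb EN\le(q+\theta\ell)\,\mathbb EY$;*

*(ii) $\mathbb E(Y-N/q)_+^2\le1/(2q)$;*

*(iii) $\mathbb E\{(1-\kappa)M-Y\}_+^2\le C\,\mathbb EM/p$.*

*Proof.* The case $\ell=0$ is trivial. Let $R=W_{\xi\xi}/a\sim\chi^2_\ell$. The likelihood ratio with respect to the isotropic Wishart law is proportional to $\exp\{\theta W_{\xi\xi}/(2a)\}$. Given the eigenvalue matrix $\Lambda=\mathrm{diag}(w_i)$, the coordinates $y$ of $\xi$ in a uniformly chosen eigenbasis therefore have density proportional to $\exp\{\theta y^\top\Lambda y/(2a)\}$ on the sphere.

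Let $D=\mathbf 1\{\Lambda\le s\}$, so that $Y=y^\top Dy$. The tangent vector field $Dy-Yy$ has divergence $N-qY$, and the derivative of $Y$ along it is $2Y(1-Y)$. For $F=F(Y,\Lambda)$ Lipschitz in $Y$, integration by parts gives
$$\mathbb E\Big[F\Big\{N-qY+\frac\theta a\,y^\top\Lambda Dy-\theta RY\Big\}+2Y(1-Y)\,\partial_YF\Big]=0. \tag{1}$$
Since $D$ selects the smallest eigenvalues, $0\le y^\top\Lambda Dy\le Yy^\top\Lambda y=aRY$. Taking $F=1$ gives $q\mathbb EY\le\mathbb EN\le q\mathbb EY+\theta\mathbb E(RY)$. Taking $F=(Y-N/q)_+$ gives (ii).

The variable $R$ is independent of the direction of the $\xi$-column of the data matrix and of the other columns. With these held fixed, both $N$ and $Y$ are nonincreasing in $R$. For $N$, this holds because the $\ell\times\ell$ Gram matrix increases. For $Y$, multiply the $\xi$-column by $e^r$, so that $dW/dr=\xi\xi^\top W+W\xi\xi^\top$. For smooth nonincreasing $f$,
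$$\frac d{dr}f(W)_{\xi\xi}=\sum_{i,l}\frac{f(w_i)-f(w_l)}{w_i-w_l}\,(w_i+w_l)\,y_i^2y_l^2\le0,$$
with the quotient read as $f'(w_i)$ when $w_i=w_l$. The indicator of $[0,s]$ is a pointwise limit of such $f$. Chebyshev's association inequality now gives $\mathbb E(RY)\le\ell\,\mathbb EY$, which proves (i). It also gives $\mathbb E\{M(R-b)_+^2\}\le2b\,\mathbb EM$.

Finally take $F=\{(1-\kappa)M-Y\}_+$. Where $F>0$, we have $Y\le M\le\sqrt M$ and $N-(p+\theta b)Y=(p+\theta b)F$. By (1),
$$(p+\theta b)\,\mathbb EF^2\le2\mathbb EM+\theta\,\mathbb E\{FY(R-b)_+\}\le2\mathbb EM+\theta\,(2b\,\mathbb EM\;\mathbb EF^2)^{1/2}.$$
Solving this quadratic inequality and using $b/(p+\theta b)^2\le1/(\theta p)$ proves (iii). ∎

### A.3 Proof of Theorem 1

The Haar differential identity in Step 3 is the method of Pastur and Vasilchuk (2000). Equation (14) is a finite-sample analogue of the formula for conditionally free convolution (Bożejko, Leinert and Speicher, 1996), whose link to rotations fixing a vector is due to Cébron and Gilliers (2022). We prove the versions we need, since here $m$ may diverge and the summands need not be uniformly bounded.

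By Section A.1, we may assume that $\phi$ is bounded and $(1+\delta)J_m\le J<m$. In particular $J\ge2$. Also $j=o(p)$ and $\sqrt m\le\sqrt n=o(p)$. Passing to a subsequence, we are in one of two cases.

- **Case I:** $b/p\to0$.
- **Case II:** $b/p$ is bounded away from zero. Then $m=o(p)$, and $m/J\le1/\kappa\le C_0$ for a constant $C_0$.

Fix $\eta\in(0,1/4)$. The constants $c,C$ below may depend on $\eta$, but not on $\phi$. The constant $C_0$ does not depend on $\eta$. Let $\mathcal C$ be the set of contaminated blocks. Let $\Pi_k$ project onto $V_k$, where $V_k=\{\xi,\nu\}^\perp$ for $k\in\mathcal C$ and $V_k=\xi^\perp$ otherwise.

**Step 1: Normalization and conditioning.** In Case I, scale $\psi$ so that $\psi(0)=1/j_*$, and put $h=1/j_*$. In Case II, put $h=0$ and scale $\psi$ so that, for a clean block,
$$m\,\mathbb E\,\tau\{\Psi_k(I+\Psi_k)^{-1}\}=1-\eta .$$
This is possible because the left side increases continuously from $0$ to $m$ with the scale. Define
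$$H_k=\Psi_k-hI,\qquad H=\sum_kH_k,\qquad K_k=|H_k|(I+|H_k|)^{-1},\qquad P_k=\mathbf 1\{H_k\ge2/\eta\}.$$
In Case I, $H_k\preceq0$ and $P_k=0$.

Let $M_k(s)$ and $Y_k(s)$ be the variables of Lemma 5 for $W_k$, and let $\bar M(s)$ be the mean of $M_k(s)$ in a clean block. Let $\mu$ be the measure on $[0,\infty)$ with $\mu[w,\infty)=\psi(w)/\{1+\psi(w)\}$.

We claim that, with probability at least $1-\eta-o(1)$, the following hold with non-random $C$ and $o(1)$:
$$\int\Big[\sum_k\{(1-\kappa)M_k-Y_k\}\Big]_+d\mu=o(1),\qquad \sum_k\big[\tau K_k+\mathrm{tr}\{(I-\Pi_k)K_k\}\big]\le C, \tag{2}$$
$$\sum_k\mathrm{rank}\,P_k\le(1-\eta/3)p,\qquad\max_k\,(P_k)_{\xi\xi}\le1-\eta/4, \tag{3}$$
and, in Case II,
$$\int\Big\{\max_k|M_k-\bar M|+\Big|\sum_k(M_k-\bar M)\Big|+\Big|\sum_{k\in\mathcal C}(M_k-\bar M)\Big|\Big\}d\mu=o(1). \tag{4}$$
For (2) and (4), Markov's inequality reduces the claim to bounds on expectations.

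*Case I.* We have $1-M_k\le b/p$ and $1-Y_k\le1-Y_k(0)$. In the notation of Lemma 5, the standard formula for the distance to a Gaussian row space gives
$$Y(0)\overset d=\frac{A}{A+aR},\qquad A\sim\chi^2_{q-\ell}\ \text{ independent of }\ R\sim\chi^2_\ell\qquad(\ell<q). \tag{5}$$
Thus $\mathbb E(1-Y_k)^2\le Cb^2/p^2$. It follows that $\sum_k(M_k-Y_k)$ has variance at most $Cmb^2/p^2=o(j_*)$. By Lemma 5(i), its mean is at most $\theta n/p$. Moreover $\kappa\sum_kM_k\ge(1-o(1))\theta n/p$.

The first integrand in (2) therefore has mean $o(j_*)$, uniformly in $s$, while $\mu$ has mass at most $1/j_*$. The second bound in (2) follows from $K_k\preceq h\mathbf 1\{W_k>0\}$, equation (5) and $Jh=O(1)$. Statement (3) is trivial.

*Case II.* Changing one observation changes $pM_k$ by at most one. The Efron–Stein inequality gives $\sum_k\mathrm{Var}\,M_k\le n/p^2$. By interlacing, $|\mathbb EM_k-\bar M|\le(j_k+1)/p$ for $k\in\mathcal C$. So the integrand in (4) has mean $O\{(\sqrt n+j)/p\}=o(1)$.

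By Lemma 5(iii) and the Cauchy–Schwarz inequality, the first integral in (2) has mean at most
$$C\Big(\frac mp\int\sum_k\mathbb EM_k\,d\mu\Big)^{1/2}=O(\sqrt{m/p})=o(1).$$
The second bound in (2) follows from $\mathbb EY_k\le2\mathbb EM_k$, and from $K_k\nu=0$ for $k\in\mathcal C$. By (4),
$$\sum_k\tau K_k=1-\eta+o(1). \tag{6}$$
Since $P_k\preceq(1+\eta/2)K_k$, the rank bound in (3) follows. Lemma 5(ii) and a union bound over the $m=o(p)$ blocks give the other bound in (3).

The law of $\Psi_k$ is invariant under $SO(V_k)$, and all quantities in (2)–(4) are unchanged by these rotations. We may therefore fix matrices satisfying (2)–(4) and conjugate them by independent Haar elements of $SO(V_k)$. From now on, probabilities and expectations refer to these rotations.

**Step 2: A resolvent near the lowest eigenvalue.** Let $r=\sum_k\mathrm{rank}\,P_k$. Let $\sigma$ be the $r$th largest eigenvalue of $\sum_kP_k$, with $\sigma=1$ if $r=0$. Equivalently, $\sigma$ is the best constant in $|\sum_kx_k|^2\ge\sigma\sum_k|x_k|^2$ for $x_k\in\mathrm{range}\,P_k$. Except with exponentially small probability,
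$$\Big\|\sum_kK_k\Big\|\le C_1\qquad\text{and}\qquad\sigma\ge c_1. \tag{7}$$

For the first bound, fix a unit vector $x$ and put $u=(p-2)/4$. By Jensen's inequality, a uniform unit vector in $V_k$ can be replaced by a Gaussian vector of covariance $\Pi_k/\dim V_k$. This gives
$$\mathbb E\exp(u\,x^\top\Pi_kK_k\Pi_kx)\le\exp(2u\,\mathrm{tr}K_k/\dim V_k).$$
Multiply over $k$, use (2), and take a union bound over a net of size $9^p$. This bounds $\|\sum_k\Pi_kK_k\Pi_k\|$. The remaining directions are controlled by (2), because $K_k\succeq0$.

For the second bound, (3) gives $|\Pi_kx_k|^2\ge\eta|x_k|^2/4$. The spaces $\Pi_k(\mathrm{range}\,P_k)$ are independent and uniformly distributed in $V_k$. Realize them as the column spaces of $\Pi_kZ_k$, where $Z=[Z_1,\dots,Z_m]$ is a $p\times r$ standard Gaussian matrix, and write $\Pi_kx_k=\Pi_kZ_k\beta_k$. Let $\Pi_0$ project onto $\{\xi,\nu\}^\perp$. By (G) and (3),
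$$\Big|\sum_kx_k\Big|^2\ge|\Pi_0Z\beta|^2\ge cp|\beta|^2\ge c'\sum_k|\Pi_kx_k|^2 .$$
This proves (7).

Let $\Omega$ be the event (7) with constants $2C_1$ and $c_1/2$. We have $(I-P_k)|H_k|\preceq(1+2/\eta)K_k$. Apply the definition of $\sigma$ to $x_k=P_kH_kx$, whose sum is $Hx-\sum_k(I-P_k)H_kx$. On $\Omega$, this gives
$$\sum_k|H_kx|^2\le C(|Hx|^2+|x|^2)\qquad\text{for all }x. \tag{8}$$
On $\Omega$ we also have $H\succeq-CI$. The quadratic form of $H$ is at most $C|x|^2$ on the common kernel of the $P_k$, which has dimension at least $\eta p/3$. In particular, $\lambda=\lambda_{\min}(H)$ is bounded.

Consider an eigenvalue of a sum $\sum_kB_k$ of rotated symmetric matrices, with unit eigenvector $v$. Its squared gradient with respect to the rotations is at most $4\sum_k|B_kv|^2$, almost everywhere. Hence $\|\sum_kK_k\|$, $\sigma$ and $\lambda$ have bounded gradients on $\Omega$.

Choose a $C$-Lipschitz cutoff $\chi_0\in[0,1]$ that equals one on (7) and vanishes off $\Omega$. Then $\chi_0\lambda$ is $C$-Lipschitz, so by (H) it concentrates at its mean $\bar\lambda$. Multiplying $\chi_0$ by a cutoff in $\lambda$, we obtain a $C$-Lipschitz function $\chi\in[0,1]$ that is supported in $\Omega\cap\{|\lambda-\bar\lambda|\le\eta^2\}$ and satisfies $\Pr(\chi\ne1)\le Ce^{-cp}$. Set
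$$(z,\Delta)=\begin{cases}(-\eta,\ 3\eta)&\text{in Case II with }\bar\lambda<\eta,\\(\bar\lambda-2\eta^2,\ 3\eta^2)&\text{otherwise,}\end{cases}\qquad G=(H-zI)^{-1}.$$
On the support of $\chi$ we have $\eta^2\le\lambda-z\le\Delta$, and
$$0\prec G\preceq CI,\qquad\tau G\ge c,\qquad\sum_k|H_kGx|^2\le C|x|^2. \tag{9}$$

Write $\langle T\rangle=\mathbb E(\chi T)$, and define
$$g=\langle\tau G\rangle,\qquad d_k=\langle\tau(\Psi_kG)\rangle\ge0,\qquad d=\frac1m\sum_kd_k.$$
From $HG=I+zG$ we obtain the exact identities
$$m(d-gh)=\langle1\rangle+zg,\qquad\sum_k(g\Psi_k-d_kI)\,G=gI-\langle1\rangle G. \tag{10}$$
Since $|P\xi|^2\le(\lambda-z)G_{\xi\xi}$, we have $\mathbb E|P\xi|^2\le\Delta\langle G_{\xi\xi}\rangle+o(1)$. We will show that $\langle G_{\xi\xi}\rangle\le(1+1/\delta)g+o(1)$ and that $\Delta g$ is small.

**Step 3: The Haar identity.** Let $f_k=\alpha I+f_k'$ be a function of $\Psi_k$, with $|\alpha|\le C$ and $|f_k'|\preceq CK_k$. We claim that, uniformly over non-random unit vectors $x,y$,
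$$\sum_k\Big|\Big\langle x^\top\big\{f_k\Pi_k\big((1-d_k)I+g\Psi_k\big)-\tau(f_k)\Pi_k\big\}Gy\Big\rangle\Big|\le\frac{C\sqrt m}p=o(1). \tag{11}$$

Let $(e_i)$ be an orthonormal basis of $V_k$, and put $q_k=\dim V_k$. Let $\partial_{il}$ be the derivative along the rotation of block $k$ generated by $e_ie_l^\top-e_le_i^\top$. With $\mathcal T(B)=\mathrm{tr}(\Pi_kB)\Pi_k-\Pi_kB^\top\Pi_k$, direct differentiation gives
$$\sum_{i,l}\partial_{il}(f_ke_ie_l^\top G)=\{f_k\mathcal T(I)-\mathcal T(f_k)+f_k\mathcal T(G)H_k-f_k\mathcal T(GH_k)\}\,G.$$
After division by $q_k-1$, the right side is
$$f_k\Pi_k\{(1-t_k^\circ)I+g_k^\circ H_k\}G-\frac{\mathcal T(f_k)G}{q_k-1}-\frac{f_k\Pi_k(G\Pi_kH_k-H_kG\Pi_k)G}{q_k-1},$$
where $g_k^\circ=\mathrm{tr}(\Pi_kG)/(q_k-1)$ and $t_k^\circ=\mathrm{tr}(\Pi_kGH_k)/(q_k-1)$.

Apply $\langle x^\top\cdot\,y\rangle$. Each error below has sum over $k$ at most $C\sqrt m/p$. In each case this follows from the Cauchy–Schwarz inequality, (9), the bound $\sum_k|f_k'x|^2\le C|x|^2$, and the fact that $\Pi_k$ takes only two values.

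- By Haar invariance, the derivatives on the left side can be moved onto $\chi$. The result is at most $Cp^{-1}\mathbb E|\nabla_k\chi|$, and $\sum_k|\nabla_k\chi|^2\le C$.
- The last fraction contributes at most $Cp^{-1}(|H_kGy|+|H_kG\Pi_kGy|)$.
- Replacing $\mathcal T(f_k)/(q_k-1)$ by $\tau(f_k)\Pi_k$ is exact for $\alpha I$. For $f_k'$ it costs at most $Cp^{-1}(|\tau f_k'|+|f_k'\xi|+|f_k'\nu|+|f_k'\Pi_kx|)$.
- We may replace $g_k^\circ$ by $\tau G$ and $t_k^\circ$ by $\tau(H_kG)$. Indeed $|g_k^\circ-\tau G|\le C/p$, and $|t_k^\circ-\tau(H_kG)|\le Cp^{-1}(|\tau(H_kG)|+|H_kG\xi|+|H_kG\nu|)$.
- By (9), $|\nabla\tau G|^2\le C/p$ and $\sum_k|\nabla\tau(H_kG)|^2\le Cp^{-2}\sum_k\|H_kG\|_F^2\le C/p$. Also $\nabla\chi$ vanishes almost everywhere on $\{\chi=1\}$. So (H) gives
$$\mathrm{Var}(\chi\,\tau G)+\sum_k\mathrm{Var}\{\chi\,\tau(H_kG)\}\le C/p^2.$$
We may therefore replace $\tau G$ by $g$ and $\tau(H_kG)$ by $d_k-gh$.

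This proves (11). We also need its trace form,
$$\sum_k\big|\langle\tau\{f_k((1-d_k)I+g\Psi_k)G\}\rangle-g\,\tau f_k\big|=o(1).$$
For $f_k=\alpha I$, each term is exactly zero. For $f_k'$, average (11) over an orthonormal basis with $x=y$. Replacing $\Pi_k$ by $I$ then costs at most $Cp^{-1}\sum_k(|f_k'\xi|+|f_k'\nu|+|\tau f_k'|)=o(1)$.

For $e\in[0,2/3]$, the function $f_k^e=\{(1-e)I+g\Psi_k\}^{-1}$ has the required form, with $\alpha=(1-e+gh)^{-1}$. For this function the trace form becomes
$$\sum_k\big|(e-d_k)\langle\tau(f_k^eG)\rangle-g(\tau f_k^e-1)\big|=o(1). \tag{12}$$
Let $\mu_e$ be the Stieltjes measure of the increasing function $w\mapsto\{1-e+g\psi(w)\}^{-1}$. Because $c\le g\le C$, we have $\mu_e\le C\mu$. Moreover,
$$\tau f_k^e=\frac1{1-e}-\int M_k\,d\mu_e,\qquad(f_k^e)_{\xi\xi}=\frac1{1-e}-\int Y_k\,d\mu_e. \tag{13}$$

**Step 4: The outlier direction.** Apply (11) to the clean blocks with $f_k=I$ and $x=y=\nu$. In contaminated blocks, $\nu^\top\Psi_k=0$. The $(\nu,\nu)$ entry of (10) then gives
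$$\Big(1-\sum_{k\in\mathcal C}d_k\Big)\langle G_{\nu\nu}\rangle=g+o(1).$$
Since $G\succ0$ and $g\ge c$, we conclude that $\sum_{k\in\mathcal C}d_k<1$ for large $p$.

**Step 5: Comparison of the blocks.** We first show that $\max_k|d_k-d|=o(1)$.

In Case I, $H_k$ has rank at most $b$ and norm at most $h$, so $|d_k-gh|\le Chb/p$. Since $Jh=O(1)$, Step 4 also gives $Jd\le1+o(1)$ and $Jgh\le1+o(1)$.

In Case II, take $e=\min_kd_k$, which is less than $1/2$ by Step 4. For the minimizing block, (12) gives $\tau f_k^e=1+o(1)$. By (4) and (13), the same holds uniformly over all blocks. The Cauchy–Schwarz inequality gives
$$g^2\le\langle\tau(f_k^eG)\rangle\,\langle\tau\{(f_k^e)^{-1}G\}\rangle=\langle\tau(f_k^eG)\rangle\,g\,(1+d_k-e).$$
So (12) implies $(d_k-e)/(1+d_k-e)=o(1)$ uniformly in $k$, as required.

In both cases, then, $d\le1/2+o(1)$. Put $f_k=f_k^d$. We have $f_k-I=\{(d-gh)I-gH_k\}f_k$, and $m|d-gh|\le C$ by (10). Hence $\sum_k|f_k-I|\preceq CI$ on $\Omega$, and so
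$$\sum_k|x^\top(f_k-I)y|\le C|x||y|\qquad\text{for all }x,y.$$
We may therefore replace $\langle\tau(f_kG)\rangle$ by $g$ in (12), which gives
$$\sum_k|d-d_k-(\tau f_k-1)|=o(1).$$

Summing over all blocks gives $\sum_k\tau f_k=m+o(1)$. In Case II, (4) and (13) then give $\sum_{k\in\mathcal C}(\tau f_k-1)=o(1)$, so that $Jd=\sum_{k\in\mathcal C}d_k+o(1)$. Thus $Jd\le1+o(1)$ in both cases.

**Step 6: The signal direction.** Use (11) with $x=y=\xi$. Since $\xi^\top f_k\Pi_k=\xi^\top(f_k-I)\Pi_k$, Step 5 lets us replace $d_k$ by $d$ at a total cost of $o(1)$. The number $\omega_k=(f_k)_{\xi\xi}$ is non-random, and $\xi^\top f_k\Pi_k=\xi^\top f_k-\omega_k\xi^\top$. Therefore
$$\sum_k\big|\langle G_{\xi\xi}\rangle-\omega_k\langle\xi^\top f_k^{-1}G\xi\rangle\big|=o(1).$$
By (3), $\omega_k\ge c$. Divide each term by $\omega_k$, sum over $k$, and use (10) in the form $\sum_k(f_k^{-1}-I)G=gI-\langle1\rangle G$. This yields
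$$\Big\{1-\sum_k\Big(1-\frac1{\omega_k}\Big)\Big\}\langle G_{\xi\xi}\rangle=g+o(1). \tag{14}$$

By (2), (13) and Step 5,
$$\sum_k\omega_k\le\frac m{1-d}-(1-\kappa)\Big(\frac m{1-d}-m\Big)+o(1)=m+\frac{m\kappa d}{1-d}+o(1)\le m+\frac{m\kappa}{J-1}+o(1).$$
The last step uses $Jd\le1+o(1)$ and $m\kappa/(J-1)\le2$. Next, $J-1+\kappa\ge m\kappa+\delta J_m\ge(1+\delta)m\kappa$. Jensen's inequality now gives
$$\sum_k\Big(1-\frac1{\omega_k}\Big)\le m-\frac{m^2}{\sum_k\omega_k}\le\frac{m\kappa}{J-1+\kappa}+o(1)\le\frac1{1+\delta}+o(1).$$
By (14), $\langle G_{\xi\xi}\rangle\le(1+1/\delta)g+o(1)$.

**Step 7: Conclusion.** It remains to bound $\Delta g$.

- In Case I, $g\le(1+o(1))j_*/J\le1+o(1)$, because $J_m\sim j_*$.
- In Case II with $\bar\lambda\ge\eta$, we have $z\ge\eta/2$. By (10), $zg\le md\le C_0+o(1)$. So $\Delta g\le6C_0\eta+o(1)$.
- In Case II with $\bar\lambda<\eta$, we claim that $g\le1+o(1)$. If $g\ge1$, then $I-(1-d)f_k=g\Psi_kf_k\succeq K_k$. Taking traces, summing, and using (6) gives $md\ge1-\eta-o(1)$. But $md=1-\eta g+o(1)$ by (10), and the claim follows.

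In every case $\Delta g\le C_2\eta+o(1)$, where $C_2$ does not depend on $\eta$. Adding the probability of the event excluded in Step 1, we obtain
$$\limsup\mathbb E\mathcal A\le\eta+(1+1/\delta)C_2\eta.$$
Let $\eta\to0$. ∎

### A.4 Proof of Corollary 2

Part (a) follows from Theorem 1 and $J_m<j_*$.

In (b), a given block is missed with probability at most $(1-1/m)^j\le(1+j/m)^{-1}$. Hence $\mathbb EJ\ge j/(1+j/m)$, and
$$\frac{\mathbb EJ}{J_m}\ge\frac{(1+\delta)(1+\theta b/p)}{1+(1+\delta)(\theta b/p+1/m)}.$$
The right side has lower limit greater than one. Along a subsequence where $j$ is bounded, $J=j$ with probability tending to one. Along a subsequence where $j\to\infty$, we have $\mathbb EJ\to\infty$. The events that different blocks are hit are negatively correlated, so $\mathrm{Var}\,J\le\mathbb EJ$ and $J/\mathbb EJ\to1$ in probability. In both cases, apply Theorem 1 conditionally on the partition. ∎

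### A.5 Proof of Theorem 3

**(a)** Let the rows of $\mathbf X_k$ be the clean observations in block $k$, and put $B_k=\phi(\mathbf X_k^\top\mathbf X_k/b)$. By (G) and a union bound, $\mathbf X_k\mathbf X_k^\top=p\{I+o_P(1)\}$ in operator norm, uniformly in $k$. Hence
$$B_k=\mathbf X_k^\top(\mathbf X_k\mathbf X_k^\top+b\epsilon I)^{-1}\mathbf X_k$$
lies between $\{1\pm o_P(1)\}\mathbf X_k^\top\mathbf X_k/p$ in the positive semidefinite order.

In a contaminated block, write the sum of the outer products of the outliers as $b\epsilon\,E_kL_kE_k^\top$. Here $L_k\succ0$, and $E_k$ has at most $b$ orthonormal columns. With $R_k=I-B_k$, the Woodbury identity gives
$$\phi(\widehat S_k)=B_k+R_kE_k(L_k^{-1}+E_k^\top R_kE_k)^{-1}E_k^\top R_k.$$
By (G), $\max_k\|\mathbf X_kE_k\|=o_P(\sqrt p)$, so $\max_k\|R_kE_k-E_k\|=o_P(1)$. The last term is therefore uniformly within $o_P(1)$ of the non-random matrix $D_k=E_k(L_k^{-1}+I)^{-1}E_k^\top\preceq I$.

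Let $S$ be the covariance matrix of the $n-j$ clean observations. Since $jp/n=O(1)$,
$$\frac pn\sum_k\phi(\widehat S_k)=S+D+o_P(1),\qquad D=\frac pn\sum_kD_k.$$
Here $D\succeq0$, $D\xi=0$, $\mathrm{rank}\,D\le j$ and $\|D\|\le(1-\delta)(\theta+p/n)$. If $\gamma=0$, then $\|S-\Sigma\|\to0$ in probability. The matrix $\Sigma+D$ has leading eigenvector $\xi$ with an eigengap of at least $\delta\theta-o(1)$, and the result follows.

Now let $\gamma>0$, so that $j$ is bounded. We use the following known limits for $\theta^2>\gamma$ (Baik and Silverstein, 2006; Paul, 2007; Benaych-Georges and Nadakuditi, 2011). The leading eigenpair $(\lambda_1,v)$ of $S$ satisfies
$$\lambda_1\to\lambda_\theta=(1+\theta)(1+\gamma/\theta),\qquad(v^\top\xi)^2\to\frac{\theta^2-\gamma}{\theta^2+\theta\gamma}.$$
The second eigenvalue tends to $(1+\sqrt\gamma)^2$. The spectral distribution tends to the Marchenko–Pastur law, whose transform $\mathcal G(x)=\int(x-s)^{-1}\mathrm{MP}_\gamma(ds)$ satisfies $\mathcal G(\lambda_\theta)=1/(\theta+\gamma)$.

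The rest is the usual finite-rank perturbation argument; Li, Li and Yao (2026) use a related decoupling for standard PCA under mean shifts. Choose $x$ between $(1+\sqrt\gamma)^2$ and $\lambda_\theta$ with $(1-\delta)(\theta+\gamma)\mathcal G(x)<1$. Put $S^\circ=S-\lambda_1vv^\top$, and let the columns of $E$ be an orthonormal basis of the range of $D$. The law of $S$ is invariant under rotations of $\xi^\perp$, so in probability
$$E^\top v\to0,\qquad E^\top(xI-S^\circ)^{-1}E-\mathcal G(x)I\to0.$$
Thus $S^\circ+D\prec xI$ with probability tending to one, and $S+D$ has at most one eigenvalue in $[x,\infty)$. Since $(S+D)v=\lambda_\theta v+o_P(1)$, its leading eigenvector is $\pm v+o_P(1)$, with an eigengap bounded below. This proves (a).

**(b)** The estimator is a lowest eigenvector of $\sum_k\epsilon(\widehat S_k+\epsilon I)^{-1}$. Let $Q_k$ project onto the orthogonal complement of the clean observations in block $k$. By (G), the nonzero eigenvalues of $\mathbf X_k^\top\mathbf X_k/b$ are uniformly bounded below. Adding outliers decreases the inverse, so uniformly in $k$,
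$$\epsilon(\widehat S_k+\epsilon I)^{-1}\preceq Q_k+o_P(1)I.$$
In clean blocks we also have $\epsilon(\widehat S_k+\epsilon I)^{-1}\succeq Q_k$.

By (5) and $j=O(m)$, the average of $(Q_k)_{\xi\xi}$ is $(1-\rho)(1-\kappa)+o_P(1)$. This holds both over all blocks and over the clean blocks. For a unit vector $x$, the sum $\sum_{k\notin\mathcal C}(Q_k)_{xx}$ is a $2\sqrt m$-Lipschitz function of the block rotations fixing $\xi$. By (H) and a net argument, $\sum_{k\notin\mathcal C}Q_k$ is within $O_P(\sqrt m)$ of its rotational average. Therefore
$$\sum_{k\notin\mathcal C}Q_k=(m-J)(1-\rho)(I-\kappa\xi\xi^\top)+o_P(m).$$
Comparing the Rayleigh quotients of $\widehat\xi$ and $\xi$ gives
$$(1-J/m)\{1-\kappa(\widehat\xi^\top\xi)^2\}\le1-\kappa+o_P(1).$$
Since $J/m\le(1-\delta)\kappa+o(1)$ and $\kappa$ has a limit in $(0,1)$, we obtain $(\widehat\xi^\top\xi)^2\ge\delta/(1-\kappa+\delta\kappa)-o_P(1)\ge\delta-o_P(1)$. ∎

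### A.6 Proof of Theorem 4

**(a)** Let $W$ be Wishart on $\mathbb R^p$ with $b$ degrees of freedom, and let $W'$ be the Schur complement of its $(\nu,\nu)$ entry. Then $W'$ is Wishart on $\nu^\perp$ with $b-1$ degrees of freedom. Put $T=\mathbb E\,\mathrm{tr}\,\psi(W)$ and $T'=\mathbb E\,\mathrm{tr}\,\psi(W')$. We first show that
$$T\le\Big(1+\frac b{p-3}\Big)T'. \tag{15}$$

Since $\psi$ is a mixture of indicators of intervals $[0,s]$, it suffices to compare the numbers $N$ and $N'$ of eigenvalues in such an interval. Interlacing gives $N\le N'+\mathbf 1\{N\ge1\}$. If $b<p$, then $N'\ge p-b\ge(p-1)/b$, and (15) follows.

Let $b\ge p$, and let $(w,v)$ be the lowest eigenpair of $W$. The inverse of $W'$ is the compression of $W^{-1}$ to $\nu^\perp$. Testing it on the projection of $v$ gives
$$\lambda_{\min}(W')\le\frac w{1-(v^\top\nu)^2}\le\frac w{1-\beta},\qquad\beta=\frac{(v^\top\nu)^2}{1-(v^\top\xi)^2}.$$
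By rotational invariance, $\beta$ has the $\mathrm{Beta}(\tfrac12,\tfrac{p-2}2)$ distribution and is independent of the eigenvalues.

Put $r=(b-p+1)/2$. Given the eigenvectors and the other eigenvalues $w_l$, the density of $w$ is proportional to
$$w^{r-1}\,e^{-w\,v^\top\Sigma^{-1}v/2}\prod_l(w_l-w)_+ .$$
This is $w^{r-1}$ times a nonincreasing function, so $\Pr(w\le us)\ge u^r\Pr(w\le s)$ for $0<u\le1$. Hence $\Pr(N'\ge1)\ge\mathbb E(1-\beta)^r\,\Pr(N\ge1)$. The inequalities $\sqrt{x-1/2}\le\Gamma(x+\tfrac12)/\Gamma(x)\le\sqrt x$ for the gamma function give
$$\mathbb E(1-\beta)^r=\frac{\Gamma(\frac{p-1}2)\Gamma(\frac{b-1}2)}{\Gamma(\frac{p-2}2)\Gamma(\frac b2)}\ge\sqrt{\frac{p-3}{b-1}}\ge\frac{p-3}b.$$
This proves (15).

Now let $t\to\infty$. In a clean block, rotational invariance and Lemma 5(i) give
$$\mathbb E(\Psi_{\nu\nu}-\Psi_{\xi\xi})=\frac{T-p\,\mathbb E\Psi_{\xi\xi}}{p-1}\le\frac{\theta b}{p-1}\cdot\frac T{p+\theta b}.$$
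A contaminated block has $\Psi_{\nu\nu}=0$ and at most $b-1$ clean observations. Removing observations increases $\mathrm{tr}\,\psi$, so Lemma 5(i) gives $\mathbb E\Psi_{\xi\xi}\ge T'/(p+\theta b)$.

A block is clean with probability $(1-\pi)^b$. By the assumption on $\pi$ and by (15),
$$(1-\pi)^{-b}-1\ge\pi b\Big(1+\frac{\pi b}2\Big)>\frac{\theta b}{p-1}\Big(1+\frac b{p-3}\Big)\ge\frac{\theta b}{p-1}\cdot\frac T{T'}.$$
Thus, unconditionally, $\mathbb E\Psi_{\xi\xi}>\mathbb E\Psi_{\nu\nu}$. By bounded convergence, $\{\mathbb E\phi(\widehat S_1)\}_{\xi\xi}<\{\mathbb E\phi(\widehat S_1)\}_{\nu\nu}$ for all large $t$. The contaminated law is invariant under the reflection $I-2\xi\xi^\top$, so $\xi$ is an eigenvector of $\mathbb E\phi(\widehat S_1)$. Its eigenvalue is not the largest, so the leading eigenspace is orthogonal to $\xi$.

**(b)** For $b=1$, we have $\phi(\widehat S_1)=XX^\top/(|X|^2+\epsilon)$, which lies between $0$ and $I$. Its mean under the clean law has the form $\alpha_\epsilon I+g_\epsilon\xi\xi^\top$. A unit vector orthogonal to $\xi$ has Rayleigh quotient at most $(1-\pi)\alpha_\epsilon+\pi$, while that of $\xi$ is at least $(1-\pi)(\alpha_\epsilon+g_\epsilon)$. It therefore suffices that $\pi/(1-\pi)<g_\epsilon$.

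Apply (1) with $F=1$, $s=0$, $\ell=1$ and $q=p$. By (5), size-biasing of the chi-square laws, and Jensen's inequality,
$$\lim_{\epsilon\to0}g_\epsilon=\frac{p-1-p\,\mathbb EY}{p-1}=\frac\theta{p-1}\,\mathbb E\frac{AR}{A+aR}=\theta\,\mathbb E\frac1{\chi^2_{p+1}+a\chi^2_3}\ge\frac\theta{p+1+3a}.$$
The condition $\pi<\theta/(p+4a)$ is equivalent to $\pi/(1-\pi)<\theta/(p+1+3a)$, which completes the proof. ∎
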